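\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Pad}{\mathsf{Pad}}
\newcommand{\Rej}{\mathsf{Reject}}
\newcommand{\Val}{\mathsf{Value}}
\DeclareMathOperator{\vbl}{vbl}

\title{A short proof of random local access for sampling $k$-\textsf{SAT} solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a $k$-\textsf{SAT} formula in which every clause has $k$ distinct variables and every variable lies in at most $d$ clauses, where $k$ is a large constant. Dong and Mani showed that if $d\le 2^{k/400}$, then one can give consistent, memory-less query access to a nearly uniform satisfying assignment, in expected polylogarithmic time per query. We give a short proof of their theorem. It applies for $d\le 2^{k/50}$, the assignment is exactly uniform, and each query takes a constant expected number of probes and word operations.

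In place of one carefully constructed marking of the variables, we use a sequence of crude random markings, each computable by inspecting a bounded neighborhood. Starting from the empty assignment, we repeatedly sample the next marked set and forget the previous one. Correctness is then the chain rule, and efficiency follows from one percolation estimate. The only results we quote are the Lov\'asz local lemma, in its standard quantitative form, and Hoeffding's inequality.
\end{abstract}

\section{Introduction}

Sampling a uniformly random solution of a $k$-\textsf{SAT} formula is a basic problem in randomized computation. A \emph{$(k,d)$-formula} is a CNF formula in which each clause contains $k$ distinct variables and each variable occurs in at most $d$ clauses. The Lov\'asz local lemma~\cite{EL75} shows that such a formula is satisfiable when $ekd\le 2^k$. Moitra~\cite{Moi19} showed how to sample its solutions approximately when $d$ is at most a small power of $2^k$, and faster algorithms for larger $d$ followed~\cite{FGYZ21,HSW21,HWY22}. Liu, Wang, Yin, Zhang and Zhou~\cite{LWYZZ26} now sample exactly whenever $4e(kd)^2\le 2^k$; see also~\cite{Ach26,JMP26}.

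These samplers output an entire assignment. If only a few variables are of interest, one may ask instead for \emph{random local access}, a model of Biswas, Rubinfeld and Yodpinyanee~\cite{BRY20} that extends local computation algorithms~\cite{RTVX11,ARVX12}. Here each query names a variable, and we want the answers to be
\begin{enumerate}
\item[(a)] \emph{consistent}: they all come from one random satisfying assignment;
\item[(b)] \emph{sublinear}: each is computed in time much smaller than the number $n$ of variables;
\item[(c)] \emph{memory-less}: different queries share nothing but the formula and a random tape.
\end{enumerate}
For related work on local sampling from Gibbs distributions, see~\cite{AJ22,FGWWY23,LWY25,ELS26}.

Dong and Mani~\cite[Theorems 1 and 24]{DM25} achieved (a)--(c) for $k$ large and $d\le 2^{k/400}$, with expected time $\poly\log n$ per query and total variation error $n^{-c}$ for any fixed $c>0$. We give a short proof of the following stronger statement, whose formal version is Theorem~\ref{t:formal}.

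\begin{theorem}[Main theorem: informal]\label{t:main}
Let $k$ be sufficiently large and let $d\le 2^{k/50}$. There is a memory-less algorithm whose answers, on any $(k,d)$-formula, are the values of a single exactly uniform satisfying assignment. Each query takes $\poly(kd)$ probes and word operations in expectation.
\end{theorem}

Following~\cite{Moi19,FGYZ21}, the proof in~\cite{DM25} rests on a \emph{marking}: a set of variables such that every clause has many variables inside it and many outside it. Finding a marking is itself a local lemma problem, which is solved there by a three-phase local computation algorithm. The marked variables are then sampled by a truncated backward simulation of a Glauber dynamics, which is run long enough to converge. The unmarked variables need a second search and a second analysis. A $k$-\textsf{SAT} sampler and a Bernoulli factory are imported from~\cite{HWY22}.

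Our starting point is that the two requirements on a marking are of different kinds. Every clause must keep many unmarked variables, since otherwise the local lemma fails. But this alone is easy to arrange: mark at random, and unmark all the variables of any clause that received too many marks. A clause may now have too few marked variables. This is harmless if we \emph{draw a new marking in every round}, because the defect is rare and does not persist. So in round $t$ we sample the variables of the $t$-th marking, conditioned on those of the previous marking, and then forget the latter. We begin with the empty assignment, so the distribution is exactly right at all times, and no convergence theorem or truncation is needed. A query retraces the rounds backwards, and it stays within a single subcritical percolation cluster.

The changing markings and the empty start are, as far as we know, new. The remaining ideas have clear sources. Splitting a nearly fair bit into a part known in advance and a ``padding'' part comes from~\cite{AJ22,HSW21,HWY22,FGWWY23}. Evaluating such a process backwards is the \emph{coupling towards the past} of Feng, Guo, Wang, Wang and Yin~\cite{FGWWY23}, who also noted that public randomness makes the answers consistent; it is the basis of~\cite{DM25} as well. Setting aside the variables of exceptional clauses, and counting trees of well-separated clauses, go back to Beck~\cite{Bec91} and Alon~\cite{Alo91}; see~\cite{JPV21} for their use in sampling, and~\cite{HSZ19,HSW21} for percolation in space and time. Rejection sampling on small components is used in~\cite{FGYZ21}. Our padding coin is a Bernoulli factory (cf.~\cite{NP05,HWY22}), which we make exact by a rarely executed brute-force correction, as in~\cite{GLMP24}.

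\section{Preliminaries}

\subsection*{Notation}

Fix a $(k,d)$-formula $\Phi=(V,\cC)$ with $|V|=n$, and let $\mu$ be the uniform distribution on its satisfying assignments. For $\Lambda\subseteq V$, let $\mu_\Lambda$ be the marginal of $\mu$ on $\Lambda$. Until Section~\ref{s:main} we assume that
\begin{equation}\label{e:cond}
8L^5\le e^{0.08k},\qquad\text{where } L:=3kd.
\end{equation}
We write $\poly(\cdot)$ for a polynomial whose degree and coefficients are absolute constants.

The set of variables of a clause or formula is denoted $\vbl(\cdot)$; a formula may have variables that occur in no clause. Two clauses \emph{meet} if they share a variable, so each clause of $\Phi$ meets at most $kd$ clauses, itself included. Given a formula $\Psi$ and a partial assignment $\sigma$, we obtain $\Psi^\sigma$ by deleting the clauses that $\sigma$ satisfies and the variables that $\sigma$ assigns. We fix orders on $V$ and $\cC$, and always pass formulas to subroutines in these orders.

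\subsection{The random local access model}

An algorithm may probe $\Phi$ for the clauses containing a variable, or for the literals of a clause. It knows $n,k,d$ and can read a public tape $\mathbf R$ of fair bits, which we regard as interleaving $\poly(dn)$ independent infinite streams. A probe, a read, and an operation on words of $O(\log(dn))$ bits each cost one unit of time. For fixed $k$ and $d$, counting bit operations instead would add a factor $\poly\log n$.

\begin{definition}[Random local access~\cite{BRY20,DM25}]\label{d:rla}
Such an algorithm gives \emph{$(\tau(n),\delta(n))$-random local access} to $\mu$ if there is a satisfying assignment $Y$, depending only on $\Phi$ and $\mathbf R$, such that the query $v\in V$ returns $Y(v)$, each query takes time at most $\tau(n)$ with probability $1-o(1)$, and the law of $Y$ is within $\delta(n)$ of $\mu$ in total variation distance.
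\end{definition}

\subsection{The local lemma and local uniformity}

We use the local lemma in the following form.

\begin{theorem}[{\cite{EL75}, \cite[Theorem 2.1]{HSS11}}]\label{t:lll}
Let $\Psi$ be a CNF formula with $m$ clauses, let $0<x<1$, and let $\PP$ refer to a uniformly random assignment. Suppose that each clause meets at most $D$ others and is violated with probability at most $x(1-x)^D$. Then $\PP[\Psi\text{ holds}]\ge(1-x)^m$. Moreover, if an event $E$ depends only on a set of variables that intersects at most $j$ clauses, then $\PP[E\mid\Psi\text{ holds}]\le(1-x)^{-j}\,\PP[E]$.
\end{theorem}

Call a formula \emph{wide} if each clause has between $k/10$ and $k$ distinct variables and each variable is in at most $d$ clauses.

\begin{lemma}\label{l:wide}
Let $\Psi$ be wide, with $m$ clauses. A uniformly random assignment satisfies $\Psi$ with probability at least $e^{-2m/L^4}$. In a uniformly random satisfying assignment, each variable equals $1$ with probability within $1/30$ of $1/2$.
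\end{lemma}

\begin{proof}
By~\eqref{e:cond}, $2L^4\le(8L^5)^{4/5}\le e^{0.064k}\le 2^{k/10}$. Thus $x=L^{-4}$ satisfies $x(1-x)^{kd}\ge x/2\ge 2^{-k/10}$, and Theorem~\ref{t:lll} applies with $D=kd$. The first claim follows from $1-x\ge e^{-2x}$. Since $(1-x)^d\ge1-dx\ge15/16$, a variable takes each value with probability at most $\frac12\cdot\frac{16}{15}=\frac12+\frac1{30}$.
\end{proof}

\subsection{Markings and hints}

Let $T:=dn$, so that $T\ge|\cC|$. For each $v\in V$ and $0\le t\le T+1$, the tape supplies, all independently, a fair bit $b_t(v)$, a uniformly random \emph{hint} $h_t(v)\in\{0,1,\perp\}$, and a stream $R_t(v)$ of fair bits. (To obtain a hint, read pairs of bits until one differs from $11$. The time this takes has constant mean and is independent of the outcome.)

\begin{definition}[Markings]
For $1\le t\le T$, let $A_t:=\{v: b_{t-1}(v)=0,\ b_t(v)=1\}$. A clause is \emph{crowded} at time $t$ if more than $0.45k$ of its variables are in $A_t$. The \emph{marking} $M_t$ consists of the variables of $A_t$ that lie in no clause crowded at time $t$. We set $M_0:=\emptyset$.
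\end{definition}

\begin{definition}[Open clauses and blocks]
Let $0\le t\le T$. A clause $C$ is \emph{closed} at time $t$ if, for some $v\in\vbl(C)\cap M_t$, the hint $h_t(v)$ is the value of $v$ that satisfies $C$. Otherwise $C$ is \emph{open} at time $t$. The \emph{$t$-blocks} are the connected components of the formula on $V$ made up of the clauses open at time $t$. We write $B_t(v)$ for the $t$-block containing $v$.
\end{definition}

If $v$ is in no clause open at time $t$, then $B_t(v)$ is the single variable $v$ with no clauses. At time $0$ every clause is open.

\begin{lemma}\label{l:mark}
Let $1\le t\le T$ and $C\in\cC$.
\begin{enumerate}
\item[(i)] $M_{t-1}\cap M_t=\emptyset$, and at least $k/10$ variables of $C$ lie outside $M_{t-1}\cup M_t$.
\item[(ii)] The set $\vbl(C)\cap M_t$, and whether $C$ is open at time $t$, are determined by $b_{t-1}(w)$, $b_t(w)$ and $h_t(w)$ for the variables $w$ of the clauses meeting $C$.
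\item[(iii)] $C$ is open at time $t$ with probability at most $Le^{-0.08k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bit $b_{t-1}$ equals $1$ on $M_{t-1}$ and $0$ on $M_t$. Each marking contains no variable of a crowded clause, and at most $0.45k$ variables of any other clause. This gives (i), and (ii) is immediate from the definitions.

If $C$ is open, then either no variable of $\vbl(C)\cap A_t$ has a hint satisfying $C$, or some clause meeting $C$ is crowded. Variables lie in $A_t$ independently with probability $1/4$, so the first event has probability $(11/12)^k\le e^{-0.08k}$. By Hoeffding's inequality~\cite{Hoe63}, a given clause is crowded with probability at most $e^{-2(0.2)^2k}=e^{-0.08k}$. Since $1+kd\le L$, (iii) follows.
\end{proof}

\section{A random local access algorithm for $k$-\textsf{SAT} solutions}

We need two subroutines for a wide formula $\Psi$ with $s$ variables and $m$ clauses. The first, $\Rej(\Psi)$, draws uniformly random assignments until one satisfies $\Psi$. Its output is a uniformly random solution, and by Lemma~\ref{l:wide} its expected time is at most
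\begin{equation}\label{e:cost}
\poly(L+s)\,e^{2m/L^4}.
\end{equation}
The second is used when the hint is $\perp$.

\begin{proposition}\label{p:pad}
Let $\Psi$ be wide, with $s$ variables and $m$ clauses, and let $p$ be the probability that its variable $v$ equals $1$ in a uniformly random solution. There is an algorithm $\Pad(\Psi,v)$, with expected time of the form~\eqref{e:cost}, that returns $1$ with probability exactly $3p-1$ and returns $0$ otherwise.
\end{proposition}

Algorithm~\ref{a:global} defines the assignment $Y$. It is never run in full.

\begin{algorithm}[H]
\caption{The global process}\label{a:global}
\begin{algorithmic}[1]
\State $\sigma\gets$ the empty assignment
\For{$t=1,\dots,T$} \Comment{round $t$}
  \For{$v\in M_t$, in increasing order}\label{ln:loop}
    \If{$h_t(v)\ne\perp$} $\sigma(v)\gets h_t(v)$
    \Else{} $\sigma(v)\gets\Pad(B_{t-1}(v)^\sigma,v)$, using the stream $R_t(v)$\label{ln:pad}
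    \EndIf
  \EndFor
  \State erase the values of $\sigma$ on $M_{t-1}$
\EndFor
\For{each $T$-block $B$} \Comment{round $T+1$}
  \State extend $\sigma$ to $\vbl(B)$ by $\Rej(B^\sigma)$, using the stream $R_{T+1}(\min\vbl(B))$\label{ln:rej}
\EndFor
\State \Return $Y:=\sigma$
\end{algorithmic}
\end{algorithm}

Whenever a subroutine is called on $B^\sigma$, the assigned variables of $B$ lie in $M_{t-1}\cup M_t$ for some $t\le T$. So $B^\sigma$ is wide by Lemma~\ref{l:mark}(i), and the process terminates almost surely.

Round $t$ treats each $(t-1)$-block separately, and the blocks can be found without knowing $\sigma$. This suggests Algorithm~\ref{a:local}, and \textbf{we answer the query $v$ by calling $\Val(v,T+1)$}. Within a query we store the result of each call, so that no call is evaluated twice. Nothing is kept after the query ends.

\begin{algorithm}[H]
\caption{$\Val(v,t)$, where either $1\le t\le T$ and $v\in M_t$, or $t=T+1$ and $v\in V$}\label{a:local}
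\begin{algorithmic}[1]
\State find $B:=B_{t-1}(v)$ by breadth-first search from $v$
\State let $\sigma$ assign $\Val(w,t-1)$ to each $w\in\vbl(B)\cap M_{t-1}$
\State replay round $t$ of Algorithm~\ref{a:global} on $B$ only, starting from $\sigma$
\State \Return $\sigma(v)$
\end{algorithmic}
\end{algorithm}

To replay round $t\le T$ on $B$ is to run Lines~\ref{ln:loop}--\ref{ln:pad} for the variables of $\vbl(B)\cap M_t$. To replay round $T+1$ is to run Line~\ref{ln:rej} for $B$. The main theorem follows from the next two statements, both of which assume~\eqref{e:cond}.

\begin{theorem}\label{t:correct}
The assignment $Y$ has law $\mu$, and $\Val(v,T+1)=Y(v)$ for every $v\in V$.
\end{theorem}

\begin{theorem}\label{t:time}
For every $v\in V$, the expected time of $\Val(v,T+1)$ is at most $\poly(L)$.
\end{theorem}

\section{Proof of Proposition~\ref{p:pad}}

Let $N:=1000s$, and let $Z$ be the fraction of $N$ independent runs of $\Rej(\Psi)$ in which $v=1$. Let $f(z)$ be the point of $[\frac14,\frac34]$ nearest to $3z-1$, and put $a:=\EE f(Z)\in[\frac14,\frac34]$. If $|Z-p|\le\frac1{20}$, then $|Z-\frac12|\le\frac1{12}$ by Lemma~\ref{l:wide}, and so $f(Z)=3Z-1$. In all cases $|3Z-1-f(Z)|\le\frac54$. Since $\EE Z=p$, Hoeffding's inequality gives
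\[
|3p-1-a|\le\tfrac54\,\PP\bigl[|Z-p|>\tfrac1{20}\bigr]\le\tfrac52\,e^{-N/200}\le\tfrac14\,2^{-s}.
\]
Hence $a':=a+2^s(3p-1-a)$ lies in $[0,1]$. The algorithm $\Pad$ does one of two things.
\begin{itemize}
\item With probability $1-2^{-s}$, it samples $Z$ and returns $1$ with probability $f(Z)$.
\item With probability $2^{-s}$, it computes $p$ by listing all $2^s$ assignments, computes $a=\sum_j\binom Nj p^j(1-p)^{N-j}f(j/N)$, and returns $1$ with probability $a'$.
\end{itemize}
It returns $1$ with probability $(1-2^{-s})a+2^{-s}a'=3p-1$. All these probabilities are rationals with $\poly(s)$ bits, so the coins can be simulated from fair bits in expected time $\poly(s)$. The first branch costs $N$ runs of $\Rej$. The second costs $2^s\poly(L+s)$ and is taken with probability $2^{-s}$. \qed

\section{Proof of Theorem~\ref{t:correct}}

Condition on all the bits $b_t(v)$. This fixes the markings, and hence the domain $\Lambda$ of $\sigma$ at every step of rounds $1,\dots,T$. We show by induction that $\sigma$ has law $\mu_\Lambda$ at every such step. This is true of the empty assignment, and erasing values preserves it.

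Consider the step that assigns $v$ in round $t$, and note that $v\notin\Lambda$ by Lemma~\ref{l:mark}(i). Condition also on the hints and streams of all earlier steps. This fixes $\sigma$ and the $(t-1)$-blocks, while $h_t(v)$ and $R_t(v)$ remain fresh. On $M_{t-1}$, the assignment $\sigma$ agrees with every hint $h_{t-1}(w)\ne\perp$, so it satisfies every clause closed at time $t-1$. Therefore
\begin{equation}\label{e:split}
\Phi^\sigma\text{ is the union of the formulas $B^\sigma$ over the $(t-1)$-blocks $B$,}
\end{equation}
and these formulas have disjoint variable sets. It follows that $p:=\mu(v=1\mid\sigma)$ is also the probability that $v=1$ in a uniformly random solution of $B_{t-1}(v)^\sigma$. By Proposition~\ref{p:pad}, the step sets $\sigma(v)=1$ with probability $\frac13+\frac13(3p-1)=p$. By the chain rule, the extended assignment has law $\mu_{\Lambda\cup\{v\}}$.

At the start of round $T+1$, we thus have $\sigma\sim\mu_{M_T}$, and~\eqref{e:split} holds with $t=T+1$ for the same reason as before. That round uses fresh streams to solve the formulas $B^\sigma$ independently and uniformly. So it extends $\sigma$ according to $\mu(\cdot\mid\sigma)$, and $Y\sim\mu$.

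Finally, the values produced in round $t$ on a $(t-1)$-block $B$ depend only on the tape and on the values that round $t-1$ gave to $\vbl(B)\cap M_{t-1}$. By induction on $t$, starting from $M_0=\emptyset$, the call $\Val(v,t)$ returns the value of $\sigma(v)$ at the end of round $t$. For $t=T+1$ this is $Y(v)$. \qed

\section{Proof of Theorem~\ref{t:time}}

If $v$ is in no clause, the query makes at most two calls, each on a block with one variable and no clauses. So suppose that $v\in\vbl(C_0)$ for some clause $C_0$.

Let $G$ be the graph on $\cC\times\{1,\dots,T\}$ in which distinct pairs $(C,t)$ and $(C',t')$ are adjacent when $C$ meets $C'$ and $|t-t'|\le1$. Closed neighborhoods in $G$ have at most $L$ vertices, so balls of radius $r$ have at most $L^r$. Call $(C,t)$ \emph{open} if $C$ is open at time $t$. Let $o:=(C_0,T)$, and let $S$ be the component of $o$ in the subgraph induced by $o$ and the open pairs. We show that $S$ is small and that it controls the whole query.

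\begin{lemma}\label{l:tail}
For every integer $\ell\ge0$, we have $\PP[|S|>\ell L^3]\le2^{-\ell}$.
\end{lemma}

\begin{proof}
Suppose that the sets of random variables listed in Lemma~\ref{l:mark}(ii) for $(C,t)$ and for $(C',t')$ intersect. Then $|t-t'|\le1$, and some clause meeting $C$ meets some clause meeting $C'$, so the two pairs are within distance $3$ in $G$. Hence vertices at pairwise distance at least $4$ are open independently.

If $|S|>\ell L^3$, we choose $z_0=o$ and $z_1,\dots,z_\ell\in S$ in turn. For $i\le\ell$, the balls of radius $3$ around $z_0,\dots,z_{i-1}$ do not cover $S$. As $S$ is connected, some $z_i\in S$ is at distance exactly $4$ in $G$ from $\{z_0,\dots,z_{i-1}\}$. Make $z_i$ a child of a nearest earlier vertex. This gives a tree rooted at $o$ whose $\ell$ other vertices are open and at pairwise distance at least $4$.

There are at most $4^\ell$ rooted plane trees with $\ell$ edges, and each child can be placed in at most $L^4$ ways given its parent. By Lemma~\ref{l:mark}(iii) and~\eqref{e:cond}, the probability that such a tree exists is at most $(4L^4\cdot Le^{-0.08k})^\ell\le2^{-\ell}$.
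\end{proof}

\begin{lemma}\label{l:calls}
The query makes at most $k|S|+1$ distinct calls to $\Val$, and the block found by each call has at most $|S|$ clauses.
\end{lemma}

\begin{proof}
Say that $(w,t)$ is \emph{covered} if $w\in\vbl(C)$ for some $(C,t)\in S$. At most $k|S|$ pairs are covered. We show by induction along the recursion that every call except the first has a covered argument.

Consider a call $\Val(u,t)$ with $t\ge2$ that either is the first call or has $(u,t)$ covered. In both cases $u$ lies in a clause $C$ with $(C,t-1)\in S$ or $(C,t)\in S$. Each clause $C'$ of $B:=B_{t-1}(u)$ is joined to $u$ by a chain of clauses open at time $t-1$, so $(C',t-1)\in S$. Thus $B$ has at most $|S|$ clauses, and $(w,t-1)$ is covered for every variable $w\ne u$ of $B$. A recursive call with $w=u$ requires $u\in M_{t-1}$. Since consecutive markings are disjoint, this can happen only in the first call, and then $(u,t-1)=(v,T)$ is covered by $o$.

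A call $\Val(u,1)$ makes no further calls, since $M_0=\emptyset$. If such a call occurs, then $(u,1)$ is covered, so the connected set $S$ contains pairs with times $1$ and $T$. Hence $|S|\ge T\ge|\cC|$, and this block too has at most $|S|$ clauses.
\end{proof}

Now condition on all the bits $b_t(w)$ and hints $h_t(w)$. This fixes $S$, the calls and their blocks. By Lemma~\ref{l:calls}, each block has at most $k|S|+1$ variables, and by Lemma~\ref{l:mark}(ii) it can be found, together with its marked variables, in time $\poly(L|S|)$. The query therefore invokes $\Pad$ and $\Rej$ at most $(k|S|+1)^2$ times.

Each invocation repeats one from Algorithm~\ref{a:global}. Its input is determined by the streams used earlier in that algorithm, and so is independent of its own stream. Hence~\eqref{e:cost} applies to it, and the conditional expected time of the query is at most $\poly(L|S|)\,e^{2|S|/L^4}$. Summing over the ranges $\ell L^3<|S|\le(\ell+1)L^3$ and using Lemma~\ref{l:tail}, we bound the expected time by
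\[
\sum_{\ell\ge0}2^{-\ell}\,\poly\bigl((\ell+1)L^4\bigr)\,e^{2(\ell+1)/L}.
\]
This is at most $\poly(L)$, because $e^{2/L}\le e^{2/3}<2$. \qed

\section{Proof of the main theorem}\label{s:main}

\begin{theorem}\label{t:formal}
Suppose that $8(3kd)^5\le e^{0.08k}$, which holds whenever $k$ is sufficiently large and $d\le2^{k/50}$. Let $\Phi$ be a $(k,d)$-formula on $n$ variables. There is an assignment $Y$, depending only on $\Phi$ and the public tape, whose law is exactly $\mu$, and a memory-less algorithm that returns $Y(v)$ on each query $v$ in expected time $\poly(kd)$. In particular, for fixed $k$ and $d$ and every $c>0$, the algorithm gives $(\poly\log n,\,n^{-c})$-random local access to $\mu$.
\end{theorem}

\begin{proof}
If $d\le2^{k/50}$, then $8(3kd)^5\le8(3k)^5\,2^{k/10}$. This is at most $e^{0.08k}$ for large $k$, since $2^{1/10}<e^{0.07}$.

Under~\eqref{e:cond}, take $Y$ from Algorithm~\ref{a:global} and answer the query $v$ with $\Val(v,T+1)$. Theorem~\ref{t:correct} shows that $Y\sim\mu$ and that the answer is $Y(v)$, whatever other queries are made. Theorem~\ref{t:time} bounds the expected time. For fixed $k$ and $d$, Markov's inequality shows that a query takes more than $\log n$ time with probability $O(1/\log n)=o(1)$, as Definition~\ref{d:rla} requires.
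\end{proof}

\section{Concluding remarks}

We chose the constants to keep the calculations short. Dong and Mani remark that a more involved version of their argument should reach roughly $d\le2^{k/50}$. Both that bound and ours are far from the range $4e(kd)^2\le2^k$ in which a whole solution can be sampled~\cite{LWYZZ26}, and it would be interesting to give local access throughout that range.

As in~\cite{DM25}, our time bound is an expectation for each query. We do not claim that, with high probability, all $n$ queries take polylogarithmic time simultaneously.

\end{document}
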